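\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,float}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill$\Box$\par\medskip}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The polynomial cost of memory in non-monotone direct search for deterministic and stochastic functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Max-$M$ direct search tests a trial point against the worst of the last $M$ accepted points. For random directions and noisy function values, Ding, Tran, and Vicente bounded the expected number of iterations needed to reach an $\epsilon$-stationary point by $\mathcal{O}(\gamma^{2M}\epsilon^{-2})$, where $\gamma>1$ is the stepsize expansion factor. They left open whether the exponential factor can be reduced. We prove the bound $\mathcal{O}(M^{1+2/\lambda}\epsilon^{-2})$ for the same method under a weaker noise condition. Here $\lambda$ is the positive root of $q\gamma^{-\lambda}+(1-q)\theta^{-\lambda}=1$, $\theta$ is the contraction factor, and $q$ is the guaranteed success probability of a short step. The exponent $1+2/\lambda$ is optimal under the probabilistic-descent assumption, even with exact function values. For uniformly distributed directions we obtain a smaller exponent. We also show that the exponentially small noise tolerance in the earlier analysis cannot be removed, but that it can be met with batch sizes linear in $M$ whenever the noise has finite variance.
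\end{abstract}

\section{Introduction}

We study the problem
\begin{align*}
\min_{x\in\mathbb{R}^n} f(x),
\end{align*}
where $f$ has a Lipschitz continuous gradient and a lower bound $f^*$, and only exact or noisy values of $f$ can be observed. A direct-search method for this derivative-free optimization (DFO) problem tries a step of length $\Delta_k$ along a unit direction. It multiplies the stepsize by $\gamma>1$ if the step is accepted and by $\theta<1$ if it is not.

A monotone method asks the trial value to be at least $c\Delta_k^2$ below the current value. The max-$M$ rule measures this decrease from the largest value at the last $M$ accepted points, and so tolerates some uphill steps. Our question is how much this freedom can cost, as a function of $M$, when the directions and the function estimates are random.

\subsection{Literature review}

The max-type rule was introduced for line search by Grippo, Lampariello, and Lucidi~\cite{GLL}. Rates and complexity bounds for it appear in~\cite{Dai,CST,GS}. These works rely on the fact that the reference value falls over every block of $M$ accepted steps, and we use this idea too.

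Direct search with probabilistic descent is due to Gratton, Royer, Vicente, and Zhang~\cite{GRVZ}, and Huang and Zhang~\cite{HZ} study its failure when descent directions are too rare. For noisy values, Rinaldi, Vicente, and Zeffiro~\cite{RVZ} proposed a tail bound on the error in the estimated decrease. Expected complexity bounds for monotone stochastic direct search were derived in~\cite{Dz,DRV} from the renewal--reward argument of~\cite{BCMS}.

The closest work is that of Ding, Tran, and Vicente~\cite{DTV}, who analyzed the max-$M$ rule in direct search. With a complete poll and exact values, the stepsize is bounded away from zero and their bound is linear in $M$. With random directions, their bounds for exact and for stochastic values~\cite[Theorems~3.9 and~4.3]{DTV} are of order $\gamma^{2M}\epsilon^{-2}$, and they ask whether better merit function coefficients exist. Their stochastic theorem also needs a noise parameter of order $\gamma^{-2M}$, which they obtain from batches of order $M^2\gamma^{4M}\Delta_k^{-4}$. We know of no later improvement of these bounds.

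Jin, Scheinberg, and Xie~\cite{JSX} compared the stepsize of an adaptive stochastic method with a random walk. They showed that, with high probability, the smallest of the first $N$ stepsizes is only polynomially small in $N$. We adopt this viewpoint. However, a bound on the smallest stepsize of the whole run would cost an additional power of $1/\epsilon$ here, so we bound the frequency of small stepsizes instead.

\subsection{Our contributions}

Suppose that the direction has cosine at least $\kappa$ with the negative gradient with probability at least $p$, and that the oracle recognizes a good step with probability at least $p_0$. Put $q=pp_0$. Under the condition $q\ln\gamma+(1-q)\ln\theta>0$ of~\cite{DTV}, and for $q<1$, the equation
\begin{align}\label{root}
\varphi(\lambda):=q\gamma^{-\lambda}+(1-q)\theta^{-\lambda}=1
\end{align}
has a unique positive root $\lambda$. Let $T_\epsilon$ be the first iteration with gradient norm at most $\epsilon$. We prove the following.
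\begin{enumerate}
\item $E[T_\epsilon]=\mathcal{O}(M^{1+2/\lambda}\kappa^{-2}\epsilon^{-2})$ for exact and for stochastic values (Theorem~\ref{t:upper}). The hypotheses of~\cite[Theorems~3.9 and~4.3]{DTV} imply ours.
\item For directions uniform on the sphere, as in the algorithms of~\cite{DTV}, the exponent drops further. It is at most $1+2/(\lambda+1)$ when $\lambda>1$ (Theorem~\ref{t:unif}).
\item For $p<1$ and small $\kappa$, there are instances with
$E[T_\epsilon]=\Omega(M^{1+2/\lambda-C/\ln(1/\kappa)}\kappa^{-2}\epsilon^{-2})$ (Theorem~\ref{t:lower}). Thus the exponent in item~1 cannot be lowered, and the linear dependence known for complete polling fails under probabilistic descent.
\item A noise tolerance that does not involve the Lipschitz constant must be $\mathcal{O}(\gamma^{-2M})$ (Theorem~\ref{t:noise}). Our form of the noise condition can nevertheless be met with $\mathcal{O}(M\Delta_k^{-4})$ samples per estimate (Appendix~\ref{app:samples}).
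\end{enumerate}
For example, $\gamma=2$, $\theta=0.9$, and $q=0.4$ give $\lambda>4$. The factor $4^M$ is then replaced by $M^{3/2}$, and by $M^{7/5}$ for uniform directions. The instances in items~3 and~4 use directions and errors whose laws depend on the past, as the assumptions permit. They do not give lower bounds for uniform directions.

\section{Measuring progress in max-$M$ non-monotone direct search}

Algorithm~\ref{alg} is the stochastic method of~\cite{DTV}, with a general law for the direction. Exact estimates give their method for deterministic functions.

\begin{algorithm}[H]
\caption{Max-$M$ Direct Search with Random Directions and Estimates}\label{alg}
\begin{algorithmic}[1]
\State Fix an integer $M\ge2$, $c>0$, $0<\theta<1<\gamma$, $X_0$, and $\Delta_0>0$. Put $X_0^i=X_0$ for $0\le i<M$.
\For{$k=0,1,\ldots$}
\State Draw a unit vector $D_k$ and put $X_k^d=X_k+\Delta_kD_k$.
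\State Obtain new estimates $F_k^i$ of $f(X_k^i)$, $0\le i<M$, and $F_k^d$ of $f(X_k^d)$.
\If{$G_k:=\max_iF_k^i-F_k^d\ge c\Delta_k^2$}
\State Success: $X_{k+1}=X_{k+1}^0=X_k^d$, $X_{k+1}^i=X_k^{i-1}$ for $1\le i<M$, $\Delta_{k+1}=\gamma\Delta_k$.
\Else
\State Failure: keep the iterate and the stored points, and put $\Delta_{k+1}=\theta\Delta_k$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Let $A_k$ be the indicator of success at iteration $k$, and define
\begin{gather*}
W_k=\max_{0\le i<M}f(X_k^i),\qquad H_k=W_k-f(X_k^d),\qquad \varepsilon_k=G_k-H_k,\\
T_\epsilon=\inf\{k\ge0:\|\nabla f(X_k)\|\le\epsilon\}.
\end{gather*}
The $\sigma$-algebra $\F_k$ describes the history before $D_k$ is drawn, and $\F_{k+1/2}$ also contains $D_k$.

\begin{assumption}\label{a:f}
We have $f\ge f^*$, and $\nabla f$ is $L$-Lipschitz continuous.
\end{assumption}

\begin{assumption}\label{a:dir}
There are $\kappa,p\in(0,1]$ such that, on $\{k<T_\epsilon\}$,
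\begin{align*}
P\left(-\nabla f(X_k)^\top D_k\ge\kappa\|\nabla f(X_k)\|\;\middle|\;\F_k\right)\ge p.
\end{align*}
\end{assumption}

\begin{assumption}\label{a:noise}
There are $p_0\in(0,1]$, $\alpha\in[0,c)$, and $\beta\ge0$ such that, for all $k$ and all $b>0$,
\begin{align*}
P(\varepsilon_k\ge-\alpha\Delta_k^2\mid\F_{k+1/2})\ge p_0,\qquad
P(\varepsilon_k\ge\alpha\Delta_k^2+b\mid\F_{k+1/2})\le\frac{\beta\Delta_k^2}{b}.
\end{align*}
\end{assumption}

A direction satisfying the inequality inside the probability in Assumption~\ref{a:dir} is called $\kappa$-descent. The case $\alpha=0$ of Assumption~\ref{a:noise} is~\cite[Assumption~4.1]{DTV}, and exact values correspond to $\alpha=\beta=0$ and $p_0=1$.

\begin{assumption}\label{a:drift}
With $q=pp_0$, the number $\mu=q\ln\gamma+(1-q)\ln\theta$ is positive.
\end{assumption}

The function $\varphi$ in~\eqref{root} is strictly convex, with $\varphi(0)=1$ and $\varphi'(0)=-\mu<0$. If $q<1$ it tends to infinity, and $\lambda$ denotes the positive root of~\eqref{root}. If $q=1$, let $\lambda$ be any positive number. In both cases $\varphi(\lambda)\le1$. The letter $C$ stands for positive constants, possibly different at each occurrence, that depend only on $\gamma,\theta,p,p_0,\lambda$. We write
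\begin{gather*}
\bar c=c-\alpha,\qquad \delta_\epsilon=\frac{2\kappa\epsilon}{L+2c+2\alpha},\qquad \delta=\min\{\Delta_0,\delta_\epsilon\},\\
V_k=A_k\max\{0,\bar c\Delta_k^2-H_k\}.
\end{gather*}
Thus $V_k$ is the amount by which an accepted step falls short of a true decrease of $\bar c\Delta_k^2$.

The analysis in~\cite{DTV} counts iterations with a merit function that falls by a multiple of $\Delta_k^2$ at each iteration. That multiple is necessarily exponentially small in $M$, as we show at the end of Section~\ref{s:noise}. We therefore use their merit function only to bound $\sum_kV_k$, and we count iterations in blocks of $M$ successes. The progress over a block is governed by its least productive step. For $\rho\in(0,1]$, call a successful iteration $k$ \emph{$\rho$-weak} if
\begin{align*}
\Delta_k\le\rho\delta\qquad\text{and}\qquad H_k<\bar c\rho^2\delta^2.
\end{align*}

\begin{lemma}\label{l:block}
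Let Assumption~\ref{a:f} hold. Suppose that the iterations $k<T$ include $S$ successes, of which $S(\rho)$ are $\rho$-weak. Then
\begin{align*}
S\le M\left(1+S(\rho)+\frac{f(X_0)-f^*+\sum_{k<T}V_k}{\bar c\rho^2\delta^2}\right).
\end{align*}
\end{lemma}

\begin{proof}
For a successful iteration put $d_k=H_k+V_k=\max\{H_k,\bar c\Delta_k^2\}>0$. Then $f(X_{k+1})=W_k+V_k-d_k$, and hence $W_{k+1}\le W_k+V_k$. Failures leave $W_k$ unchanged. Let $k_1<\dots<k_M$ be consecutive successes. For every $i$,
\begin{align*}
f(X_{k_i+1})\le W_{k_1}+\sum_{j\le i}V_{k_j}-d_{k_i}.
\end{align*}
These $M$ points are exactly the ones stored after iteration $k_M$, so
\begin{align*}
W_{k_M+1}\le W_{k_1}+\sum_{j\le M}V_{k_j}-\min_id_{k_i}.
\end{align*}
Divide the successes into $\lfloor S/M\rfloor$ complete blocks and a remainder. The minimum above is positive in each block, and it is at least $\bar c\rho^2\delta^2$ in all but at most $S(\rho)$ blocks. Summing over the blocks and using $W_0=f(X_0)$ and $W_k\ge f^*$ gives the result.
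\end{proof}

\section{Upper bounds for deterministic and stochastic functions}

Assumptions~\ref{a:f}--\ref{a:drift} hold throughout this section. We may suppose that $T_\epsilon\ge1$. Fix an integer $N\ge1$, put $T=\min\{T_\epsilon,N\}$, and define $S$ and $S(\rho)$ as in Lemma~\ref{l:block}. During the first $N$ iterations, $X_k$, $\Delta_k$, and $1/\Delta_k$ have deterministic bounds, so all the expectations below are finite.

\subsection{Max-$M$ direct search with probabilistic descent}

We begin with the usual estimate for short steps.

\begin{lemma}\label{l:succ}
On $\{k<T_\epsilon,\ \Delta_k\le\delta\}$ we have $P(A_k=1\mid\F_k)\ge q$.
\end{lemma}

\begin{proof}
If $D_k$ is $\kappa$-descent, then
$H_k\ge f(X_k)-f(X_k^d)\ge\kappa\epsilon\Delta_k-\frac L2\Delta_k^2\ge(c+\alpha)\Delta_k^2$.
If also $\varepsilon_k\ge-\alpha\Delta_k^2$, the step is accepted. Condition first on $\F_{k+1/2}$ and then on $\F_k$.
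\end{proof}

To bound the total effect of wrong acceptances, define
\begin{align}\label{nu}
\nu=\frac{\bar c(\gamma^2-1)(1-\theta^2)}{(\gamma^{2M}-1)(\gamma^2-\theta^2)},\qquad
\Gamma=\frac{\nu}{\nu-\beta}\left(f(X_0)-f^*+\frac{\bar c\Delta_0^2}{\gamma^2-1}\right).
\end{align}
We will require $\beta<\nu$. The value of $\beta$ in~\cite[Theorem~4.3]{DTV} satisfies this, with $\nu/(\nu-\beta)\le(2\gamma^2-1)/(\gamma^2-1)$; see Appendix~\ref{app:beta}. In their setting, $\Gamma$ is therefore bounded independently of $M$.

\begin{lemma}\label{l:V}
If $\beta<\nu$, then $f(X_0)-f^*+E\left[\sum_{k<T}V_k\right]\le\Gamma$.
\end{lemma}

\begin{proof}
The quantity $b=\bar c\Delta_k^2-H_k$ is $\F_{k+1/2}$-measurable. If $b\le0$, then $V_k=0$. Otherwise $V_k=b\,\one\{\varepsilon_k\ge\alpha\Delta_k^2+b\}$. As in~\cite{RVZ}, the tail bound gives
\begin{align}\label{EV}
E[V_k\mid\F_{k+1/2}]\le\beta\Delta_k^2.
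\end{align}
We use the merit function of~\cite[Lemma~3.8]{DTV}, with $\bar c$ in place of $c$:
\begin{gather}
\Phi_k=B_k-f^*+\eta\Delta_k^2\ge0,\qquad B_k=\max_{0\le i<M}\left(f(X_k^i)-c_i\Delta_k^2\right),\label{merit}\\
c_i=\frac{\bar c}{\gamma^2}\,\frac{1-\gamma^{-2i}}{1-\gamma^{-2M}},\qquad \eta=c_{M-1}+\frac{\nu}{1-\theta^2}.\notag
\end{gather}
With $\hat c=\bar c(1-\gamma^{-2})/(1-\gamma^{-2M})\le\bar c$, substitution shows that
\begin{align*}
\gamma^2c_{i+1}-c_i=\hat c,\qquad \bar c-c_{M-1}=\hat c,\qquad \hat c-\eta(\gamma^2-1)=\nu.
\end{align*}
After a failure, $B_{k+1}\le B_k+c_{M-1}(1-\theta^2)\Delta_k^2$. After a success, the first identity shows that the terms of $B_{k+1}$ with $i\ge1$ are at most $B_k-\hat c\Delta_k^2$. By the second identity, the remaining term satisfies
\begin{align*}
f(X_k^d)\le W_k-\bar c\Delta_k^2+V_k\le B_k-\hat c\Delta_k^2+V_k.
\end{align*}
In both cases $\Phi_{k+1}\le\Phi_k-\nu\Delta_k^2+V_k$. With~\eqref{EV}, this yields $(\nu-\beta)E[\sum_{k<T}\Delta_k^2]\le\Phi_0$, and then $E[\sum_{k<T}V_k]\le\beta\Phi_0/(\nu-\beta)$. Finally, $\Phi_0=f(X_0)-f^*+\eta\Delta_0^2$, and the third identity gives $\eta\le\bar c/(\gamma^2-1)$.
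\end{proof}

The next two lemmas concern only the stepsize. Their constants,
\begin{align*}
K_1=\frac1q+\frac{\ln\gamma}{\ln(1/\theta)},\qquad K_2=\frac{2}{\lambda\mu}\left(\frac\gamma\theta\right)^\lambda,
\end{align*}
do not involve $M$. The first lemma is a counting argument in the style of~\cite{GRVZ,CS}.

\begin{lemma}\label{l:count}
We have $E[T]\le K_1E[S]+\ln(\Delta_0/(\theta\delta))/\ln(1/\theta)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{l:succ}, the expected number of iterations $k<T$ that are successful or have $\Delta_k\le\delta$ is at most $E[S]/q$. All other iterations are failures with $\Delta_k>\delta$. Each of them lowers the nonnegative quantity $\max\{0,\ln(\Delta_k/(\theta\delta))\}$ by $\ln(1/\theta)$. This quantity rises only at successes, and then by at most $\ln\gamma$. Hence there are at most $(\ln(\Delta_0/(\theta\delta))+S\ln\gamma)/\ln(1/\theta)$ such failures.
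\end{proof}

The second lemma shows that stepsizes below $x\delta$ occupy a fraction $\mathcal{O}(x^\lambda)$ of the run.

\begin{lemma}\label{l:occ}
For $x\in(0,1]$, let $\mathcal N(x)$ be the number of $k<T$ with $\Delta_k\le x\delta$. Then
\begin{align*}
E[\mathcal N(x)]\le K_2x^\lambda E[T].
\end{align*}
\end{lemma}

\begin{proof}
Let $\chi(y)=y$ for $0\le y\le1$ and $\chi(y)=1+\ln y$ for $y\ge1$. This function is increasing and concave, and $0\le\chi(y)\le y$. Put $Y_k=(\gamma x\delta/\Delta_k)^\lambda$ and $Z_k=\chi(Y_k)$, and consider $k<T$.

If $\Delta_k>\delta$, then $Z_{k+1}-Z_k\le Y_{k+1}\le(\gamma x/\theta)^\lambda$. If $\Delta_k\le\delta$, then Lemma~\ref{l:succ} and Jensen's inequality give
\begin{align*}
E[Z_{k+1}\mid\F_k]\le q\chi(\gamma^{-\lambda}Y_k)+(1-q)\chi(\theta^{-\lambda}Y_k)\le\chi(\varphi(\lambda)Y_k)\le Z_k.
\end{align*}
If moreover $\Delta_k\le x\delta$, then $\gamma^{-\lambda}Y_k\ge1$, and the second expression in this chain equals $Z_k-\lambda\mu$. Summing over $k<T$, we obtain
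\begin{align*}
\lambda\mu\,E[\mathcal N(x)]\le Z_0+(\gamma x/\theta)^\lambda E[T].
\end{align*}
The claim follows from $Z_0\le(\gamma x)^\lambda$ and $T\ge1$.
\end{proof}

We now choose $\rho$ so that weak successes affect only a fixed fraction of the blocks.

\begin{theorem}[expected number of iterations]\label{t:upper}
Let Assumptions~\ref{a:f}--\ref{a:drift} hold with $\beta<\nu$. Then
\begin{align*}
E[T_\epsilon]\le2K_1M\left(1+(2K_1K_2M)^{2/\lambda}\frac{\Gamma}{\bar c\delta^2}\right)+\frac{2\ln(\Delta_0/(\theta\delta))}{\ln(1/\theta)}
\le CM^{1+2/\lambda}\frac{\Gamma}{\bar c\delta^2}.
\end{align*}
In particular, if $\delta_\epsilon\le\Delta_0$, then
\begin{align*}
E[T_\epsilon]\le CM^{1+2/\lambda}\,\frac{(L+2c+2\alpha)^2\,\Gamma}{\bar c\,\kappa^2\epsilon^2}.
\end{align*}
\end{theorem}

\begin{proof}
Suppose that $\rho\in(0,1]$ satisfies
\begin{align}\label{need}
E[S(\rho)]\le\frac{E[T]}{2K_1M}.
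\end{align}
Take expectations in Lemma~\ref{l:block}, apply Lemma~\ref{l:V}, and insert the result into Lemma~\ref{l:count}. The term containing $S(\rho)$ is at most $E[T]/2$. Moving it to the left gives
\begin{align}\label{master}
E[T]\le2K_1M\left(1+\frac{\Gamma}{\bar c\rho^2\delta^2}\right)+\frac{2\ln(\Delta_0/(\theta\delta))}{\ln(1/\theta)}\le\frac{CM\Gamma}{\bar c\rho^2\delta^2}.
\end{align}
The last step uses $\Gamma/(\bar c\delta^2)\ge(\Delta_0/\delta)^2/(\gamma^2-1)$ and $\Delta_0\ge\delta$.

Take $\rho=(2K_1K_2M)^{-1/\lambda}$. We have $\rho\le1$, since $K_1\ge1$ and $\lambda\mu\le\lambda\ln\gamma\le\gamma^\lambda$. As $S(\rho)\le\mathcal N(\rho)$, Lemma~\ref{l:occ} gives~\eqref{need}. Let $N\to\infty$ in~\eqref{master} and use monotone convergence.
\end{proof}

\subsection{Max-$M$ direct search with uniform directions}

Unless it is accepted in error, a weak step must be short and must also end just below the level $W_k$. A uniform direction rarely achieves the latter.

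In this subsection $n\ge3$, $\kappa\le n^{-1/2}$, and $D_k$ is uniform on the unit sphere given $\F_k$. The inner product of $D_k$ with a fixed unit vector has a density proportional to $(1-z^2)^{(n-3)/2}$, whose maximum is at most $\sqrt{n/(2\pi)}\le1/\kappa$. In particular, Assumption~\ref{a:dir} holds with $p=\frac12-\kappa\sqrt{n/(2\pi)}$.

\begin{lemma}\label{l:anti}
On $\{k<T_\epsilon,\ \Delta_k\le\rho\delta\}$, and for $\beta<\nu$,
\begin{align*}
P(\text{iteration $k$ is $\rho$-weak}\mid\F_k)\le\frac1M+\min\left\{1,\frac{2\rho^2\delta}{\Delta_k}\right\}.
\end{align*}
\end{lemma}

\begin{proof}
A success with $H_k<0$ requires $\varepsilon_k\ge\alpha\Delta_k^2+\bar c\Delta_k^2$. Its conditional probability is at most $\beta/\bar c\le(\gamma^2-1)/(\gamma^{2M}-1)\le1/M$.

It remains to consider the event $0\le H_k<\bar c\rho^2\delta^2$. By smoothness, $H_k$ differs from $W_k-f(X_k)-\Delta_k\nabla f(X_k)^\top D_k$ by at most $L\Delta_k^2/2$. The event therefore confines $\nabla f(X_k)^\top D_k/\|\nabla f(X_k)\|$ to an $\F_k$-measurable interval of length at most $(c+L)\rho^2\delta^2/(\epsilon\Delta_k)$. Multiply by the density bound $1/\kappa$ and use $(c+L)\delta\le2\kappa\epsilon$.
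\end{proof}

\begin{theorem}[uniform directions]\label{t:unif}
In addition to the hypotheses of Theorem~\ref{t:upper}, let the directions be uniform, $n\ge3$, and $\kappa\le n^{-1/2}$. For every $\zeta\in(0,1]$ with $\zeta<\lambda$,
\begin{align*}
E[T_\epsilon]\le C_\zeta\,M^{1+2/(\lambda+\zeta)}\frac{\Gamma}{\bar c\delta^2},
\end{align*}
where $C_\zeta$ depends only on $\gamma,\theta,p,p_0,\zeta$.
\end{theorem}

\begin{proof}
If $2^{-j-1}\rho\delta<\Delta_k\le2^{-j}\rho\delta$, the minimum in Lemma~\ref{l:anti} is at most $(2^{j+2}\rho)^\zeta$. Hence, by Lemma~\ref{l:occ},
\begin{align*}
E[S(\rho)]&\le\frac{E[\mathcal N(\rho)]}{M}+\sum_{j\ge0}(2^{j+2}\rho)^\zeta E[\mathcal N(2^{-j}\rho)]
\le K_2\left(\frac{\rho^\lambda}{M}+\frac{4\rho^{\lambda+\zeta}}{1-2^{\zeta-\lambda}}\right)E[T].
\end{align*}
Thus~\eqref{need} holds for $\rho=\rho_0M^{-1/(\lambda+\zeta)}$, where $\rho_0\in(0,1]$ is small enough in terms of $K_1,K_2,\lambda,\zeta$. Apply~\eqref{master} and let $N\to\infty$.
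\end{proof}

\section{Lower bounds for deterministic and stochastic functions}

Both constructions use the following functions on $\mathbb{R}^3$, with parameters $g,h,L>0$:
\begin{align}\label{hard}
\tilde f(x)=gx_1-Lh^2\sin(x_2/h),\qquad f(x)=\phi(x_1)-Lh^2\sin(x_2/h),
\end{align}
where $\phi(0)=0$ and $\phi'(z)=\min\{g,\max\{0,g+Lz\}\}$. The function $f$ satisfies Assumption~\ref{a:f} with $f^*=-g^2/(2L)-Lh^2$.

We start at $X_0=(f_0/g,0,0)$ with $f_0>0$, and we keep $x_2$ in $2\pi h\mathbb{Z}$. At such points $\tilde f(x)=gx_1$ and $\nabla\tilde f(x)=(g,-Lh,0)$, and these agree with the value and gradient of $f$ whenever $\tilde f(x)\ge0$. We first describe a run on $\tilde f$. To obtain a run on $f$, we follow it until $W_k$ falls below a specified level, and from then on use exact values and steepest descent directions.

A step is specified by its first two coordinates. It is \emph{feasible} if their norm is at most $\Delta_k$, in which case the third coordinate brings its length to $\Delta_k$. We call $W_k-\tilde f(X_k)$ the \emph{gap}. A \emph{stall} is a step with trial value $W_k$, and a \emph{lift} is a step with trial value $W_k-c\Delta_k^2$. With exact values, a stall is rejected, while a lift is accepted and leaves a gap of at most $c\Delta_k^2$. The storage rule implies that
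\begin{align}\label{window}
W_{k'}\ge\tilde f(X_k)\qquad\text{for }k\le k'\le k+M-1.
\end{align}

\subsection{The number of iterations}

By~\eqref{window}, one lift with a very short step in every $M/2$ iterations keeps $W_k$ almost constant. We arrange for such lifts at stepsizes of order about $M^{-1/\lambda}\delta_\epsilon$. Throughout this subsection, $p<1$ and Assumption~\ref{a:drift} holds. The first lemma uses the classical Cram\'er change of measure; see~\cite[Chapter~XII]{Feller}.

\begin{lemma}\label{l:walk}
Let $R_0=0$, and let $R_j$ have independent increments equal to $\ln\gamma$ with probability $q$ and to $\ln\theta$ otherwise. There are $\vartheta,b_0\in(0,1)$ with the following property. For every $x\ge0$, with probability at least $b_0\theta^\lambda e^{-\lambda x}$, the walk reaches $(-\infty,-x]$ and satisfies $R_j\le j\ln\vartheta$ up to and including that time.
\end{lemma}

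\begin{proof}
By~\eqref{root}, the weights $q\gamma^{-\lambda}$ and $(1-q)\theta^{-\lambda}$ define another law $\tilde P$ for the increments, with mean $-\varphi'(\lambda)<0$. Put $\ln\vartheta=-\varphi'(\lambda)/2$. Under $\tilde P$, the walk $R_j-j\ln\vartheta$ has negative drift, so it remains nonpositive forever with some probability $b_0>0$. On this event the first time $\tau$ with $R_\tau\le-x$ is finite. At time $\tau$, the likelihood ratio $dP/d\tilde P$ equals $e^{\lambda R_\tau}\ge\theta^\lambda e^{-\lambda x}$.
\end{proof}

Define the constants
\begin{align*}
U_1=1+\frac{\gamma}{1-\vartheta},\quad U=U_1+\frac{\gamma}{\gamma-1},\quad K_3=3(U+\gamma^2),\quad b_1=(1-p)b_0(\theta/\gamma)^\lambda,
\end{align*}
and the parameters
\begin{gather*}
g=2\epsilon,\qquad h=\frac{K_3\kappa g}{L},\qquad \Delta_0=7h,\qquad \omega=2\kappa g\Delta_0=\frac{14Lh^2}{K_3},\\
a=\frac{c\Delta_0^2}{\omega}=\frac{7K_3c}{2L},\qquad r=\frac{2U_1\kappa}{\theta},\qquad \lambda'=\lambda+\frac{\ln b_1}{\ln r}.
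\end{gather*}
We suppose that $L\ge\frac72\gamma^2K_3c$, so that $a\le\gamma^{-2}$. We also take $\kappa$ small enough that $K_3\kappa\le\frac12$, $r\le\min\{1/\gamma,\sqrt\kappa\}$, and $\lambda'\le2\lambda$. Then
\begin{align}\label{lprime}
\lambda<\lambda'\le\lambda+\frac{2\ln(1/b_1)}{\ln(1/\kappa)}.
\end{align}

Let $s_k=\Delta_k/\Delta_0$ and $u_k=(W_k-\tilde f(X_k))/\omega$ be the normalized stepsize and gap. We drop the index when it is clear. A stall changes $\tilde f$ by $\omega y$ with $y=u$, and a lift does so with $y=u-as^2$. Since $\|\nabla\tilde f\|\le2g$, a step $v$ is $\kappa$-descent if $-\nabla\tilde f(X_k)^\top v\ge\omega s$. We realize a change $\omega y$ in one of two ways.
\begin{itemize}
\item A \emph{flat} step has first coordinates $(2\kappa\Delta_0y,0)$. It is feasible if $2\kappa|y|\le s$. The flat step with $y=-s$ is called a \emph{descent}. It is feasible and $\kappa$-descent. For $s\le1$ it passes the exact test, because $u+s\ge as^2$.
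\item A \emph{jump} has first coordinates $(2\kappa\Delta_0y,2\pi h)$. Suppose that $1<s\le\gamma^2$ and $|y|\le U$. The jump is feasible, since $2\kappa U\le\frac13$ and $\frac19+(\frac{2\pi}7)^2<1$. It is also $\kappa$-descent, since $-\nabla\tilde f(X_k)^\top v=\omega(\pi K_3/7-y)\ge\omega\gamma^2$.
\end{itemize}

The run consists of cycles, each starting with $\theta<s\le1$ and $u\le1$. A cycle first draws a target $t\in(0,1/\gamma]$, from a law given below. It sets $J=\lceil\ln t/\ln r\rceil$ and $\tau_i=\max\{r^i,t\}$, so that $\tau_0=1$ and $\tau_J=t$. It then has three phases.
\begin{enumerate}
\item \emph{Dive.} Run stages $i=1,\dots,J$. Let $\bar s$ be the value of $s$ at the start of the current stage, and $j$ the number of iterations made in that stage. At each iteration use the first rule that applies.
\begin{enumerate}
\item[(a)] If $s>\bar s\vartheta^j$, abandon the dive.
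\item[(b)] If $s\le\tau_i$, then with probability $1-p$ make a flat lift, which completes the stage. With probability $p$, abandon the dive.
\item[(c)] Otherwise try a descent with probability $p$ and a flat stall with probability $1-p$. Independently, with probability $1-p_0$, the oracle overestimates the trial value by enough to force a failure.
\end{enumerate}
\item \emph{Recovery.} Once the dive is completed or abandoned, make descents as long as $s\le1$.
\item \emph{Reset.} Make one lift by a jump, and then stalls by jumps as long as $s>1$.
\end{enumerate}
Abandoning a dive uses no iteration. The choices of step in (b) and (c) are part of the drawing of $D_k$. All estimates not mentioned in (c) are exact.

\begin{lemma}\label{l:valid}
All steps of a cycle are feasible, $u\le U$ throughout, and the cycle ends with $\theta<s\le1$ and $u\le1$. The sequence $W_k$ is nonincreasing. Assumptions~\ref{a:dir} and~\ref{a:noise} hold with $\alpha=\beta=0$.
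\end{lemma}

\begin{proof}
We always have $\varepsilon_k\le0$, with equality with conditional probability at least $p_0$. This gives Assumption~\ref{a:noise} and the monotonicity of $W_k$. In particular, a descent raises $u$ by at most $s$.

We show by induction that stage $i$ starts with
\begin{align*}
\theta\tau_{i-1}<\bar s\le\min\{1,\gamma\tau_{i-1}\},\qquad u\le\tau_{i-1}.
\end{align*}
This holds for $i=1$. During stage $i$, rule (a) gives $u\le\tau_{i-1}+\bar s/(1-\vartheta)\le U_1\tau_{i-1}$, so every stall or lift has $|y|\le U_1\tau_{i-1}$. Rule (b) gives $s>\theta\tau_i\ge\theta r\tau_{i-1}=2\kappa U_1\tau_{i-1}$. These steps are therefore feasible. The lift completing the stage leaves $\theta\tau_i<s\le\gamma\tau_i\le1$ and $u\le a\tau_i^2\le\tau_i$, which closes the induction.

The dive ends with $s\le\gamma$ and $u\le U_1$. The recovery adds at most $\gamma/(\gamma-1)$ to $u$. The reset thus starts with $1<s\le\gamma$ and $u\le U$, and its lift leaves $s\le\gamma^2$ and $u\le a\gamma^2\le1$. All its jumps are feasible and $\kappa$-descent, and it ends with $\theta<s\le1$.

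Finally, when a dive is abandoned under (b), the step taken is a descent of the recovery. So rules (b) and (c) give a $\kappa$-descent direction with probability at least $p$, and all other iterations give one surely.
\end{proof}

\begin{lemma}\label{l:cycle}
Conditionally on the past and on the target $t$, the dive is completed with probability at least $b_1t^{\lambda'}$, and the expected length of the cycle is at most a constant $\bar\ell\le C$. The length never exceeds $C(1+\ln(1/t))$.
\end{lemma}

\begin{proof}
Under rule (c) an iteration succeeds with probability exactly $q$, so $\ln(s/\bar s)$ follows the walk of Lemma~\ref{l:walk}. Since $\bar s\le\gamma\tau_{i-1}$, stage $i$, once started, is completed with probability at least $b_1(\tau_i/\tau_{i-1})^\lambda$. This also holds if $\bar s\le\tau_i$, when the probability is $1-p$. The product over the stages is $b_1^Jt^\lambda\ge b_1t^{\lambda'}$, because $J\le1+\ln t/\ln r$.

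A dive of length $\ell$ ends with $s\ge\theta^{\ell+1}$, so the whole cycle has length at most $C(1+\ell)$. Rule (c) ceases to apply no later than the first time the walk is positive. By Wald's identity, this time has mean at most $(\ln\gamma)/\mu$. A stage is completed with probability at most $1-p$, so the expected number of stages started is at most $1/p$. Hence $E[\ell]\le(1+(\ln\gamma)/\mu)/p$.

For the last claim, rule (c) requires $\tau_i<\gamma\tau_{i-1}\vartheta^j$. Stage $i$ therefore has at most $2+\ln(\gamma\tau_{i-1}/\tau_i)/\ln(1/\vartheta)$ iterations. Sum over $i$ and use $J\le1+\ln(1/t)/\ln\gamma$.
\end{proof}

We now specify the target. Let $t_l=2^lM^{-1/\lambda'}$ for those integers $l\ge0$ with $t_l\le1/\gamma$. There is at least one such $l$ if $M\ge\gamma^{2\lambda}$. Each cycle independently chooses $t=t_l$ with probability proportional to $2^{-l\lambda/2}$. The larger targets limit the loss when no dive reaches the smallest one.

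\begin{lemma}\label{l:gap}
Let $M$ exceed a sufficiently large constant, and let $I$ be a fixed set of $m=\lfloor M/2\rfloor$ consecutive iteration indices. Then
\begin{align*}
E\left[\min_{k\in I}u_k\right]\le K_4\,a\,M^{-2/\lambda'},
\end{align*}
where $K_4$ depends only on $\gamma,\theta,p,p_0$.
\end{lemma}

\begin{proof}
Write $u_I$ for the minimum. By Lemma~\ref{l:cycle}, every cycle has length at most $\ell_{\max}=C\ln M$, and $\ell_{\max}\le m/2$ for large $M$. Hence $I$ contains a whole cycle, whose reset gives $u_I\le a\gamma^2$.

Consider the first $m'=\lfloor m/(4\bar\ell)\rfloor$ cycles that start at or after $\min I$. They lie inside $I$ unless their total length exceeds $2m'\bar\ell$. By the Azuma--Hoeffding inequality, this exception has probability at most
\begin{align*}
\exp\left(-\frac{m'\bar\ell^{\,2}}{2\ell_{\max}^2}\right)\le M^{-2/\lambda}\le t_0^2
\end{align*}
for large $M$. Given the past, each of these cycles chooses $t_l$ and completes its dive with probability at least
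\begin{align*}
(1-2^{-\lambda/2})2^{-l\lambda/2}\,b_1t_l^{\lambda'}\ge\frac{2^{l\lambda/2}}{CM}.
\end{align*}
Such a cycle contains an index with $u_k\le at_l^2$. Since $m'\ge M/C$, it follows that
\begin{align*}
P(u_I>at_l^2)\le\exp(-2^{l\lambda/2}/C)+t_0^2.
\end{align*}
Consecutive targets differ by a factor of $2$, and the largest exceeds $1/(2\gamma)$. Together with $u_I\le a\gamma^2$, this gives
\begin{align*}
u_I\le at_0^2+4\gamma^4a\sum_lt_l^2\,\one\{u_I>at_l^2\}.
\end{align*}
Take expectations and use $t_l^2=4^lt_0^2$, $\sum_l4^l\exp(-2^{l\lambda/2}/C)<\infty$, and $\sum_lt_l^2\le4/3$.
\end{proof}

\begin{theorem}[lower bound on the number of iterations]\label{t:lower}
Let $\gamma,\theta,p,p_0$ satisfy Assumption~\ref{a:drift} with $p<1$. There is a constant $K$, depending only on these four numbers, with the following property. For all $M\ge K$, $0<\kappa\le1/K$, $c>0$, $L\ge Kc$, $\epsilon>0$, and $f_0\ge\epsilon^2/L$, there is an instance of Algorithm~\ref{alg} in $\mathbb{R}^3$ that satisfies Assumptions~\ref{a:f}--\ref{a:noise} with $\alpha=\beta=0$, has $f_0\le f(X_0)-f^*\le4f_0$ and $\Delta_0\ge\delta_\epsilon$, and obeys
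\begin{align*}
E[T_\epsilon]\ge\frac1K\,M^{1+\frac2\lambda-\frac{K}{\ln(1/\kappa)}}\,\frac{\Gamma}{c\,\delta_\epsilon^2}.
\end{align*}
If $p_0=1$, all function values are exact.
\end{theorem}

\begin{proof}
Use the run constructed above, and follow it on $f$ until $W_k<f_0/2$. We have $\omega=56K_3\kappa^2\epsilon^2/L\le56K_3\kappa^2f_0$. For small $\kappa$, therefore, $(U+1)\omega\le f_0/2$ and $4K_4\omega\le f_0$. The iterate and the trial point at iteration $k$ have values at least $W_k-(U+1)\omega$. While $W_k\ge f_0/2$, these values are nonnegative, the runs on $f$ and $\tilde f$ agree, and $\|\nabla f(X_k)\|\ge g>\epsilon$.

Let $k_i$ minimize $u_k$ over $im\le k<(i+1)m$. Since $k_0\le M-1$ and $k_{i+1}-k_i\le M-1$, property~\eqref{window} gives
\begin{align*}
W_{k_0}\ge f_0,\qquad W_{k_{i+1}}\ge\tilde f(X_{k_i})=W_{k_i}-\omega u_{k_i}.
\end{align*}
Put $N=\lfloor f_0M^{2/\lambda'}/(4K_4a\omega)\rfloor\ge1$. Lemma~\ref{l:gap} yields $E[\omega\sum_{i<N}u_{k_i}]\le f_0/4$. By Markov's inequality, $W_{k_N}\ge f_0/2$ with probability at least $1/2$. On this event $T_\epsilon\ge Nm$, since $W_k$ is nonincreasing. Recalling that $a\omega=c\Delta_0^2$, we obtain
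\begin{align*}
E[T_\epsilon]\ge\frac{Nm}2\ge\frac{M^{1+2/\lambda'}f_0}{C\,c\Delta_0^2}.
\end{align*}

It remains to compare the constants. From $Lh\le g/2$ we get $-f^*\le3\epsilon^2/L\le3f_0$. Also $c\Delta_0^2\le\omega\le f_0$, so $\Gamma\le Cf_0$. From $\Delta_0=14K_3\kappa\epsilon/L$ and $L\ge2c$ we get $\delta_\epsilon\le\Delta_0\le14K_3\delta_\epsilon$. Finally, \eqref{lprime} gives $2/\lambda'\ge2/\lambda-C/\ln(1/\kappa)$.
\end{proof}

Any exponent below $1+2/\lambda$ thus fails for some fixed $\kappa$ as $M\to\infty$. Moreover, if $\kappa\le M^{-z}$ for a fixed $z>0$, then $M^{K/\ln(1/\kappa)}\le e^{K/z}$. In that regime, Theorems~\ref{t:upper} and~\ref{t:lower} agree up to a constant factor, simultaneously in $M$, $\epsilon$, $\kappa$, $L$, $c$, and $f(X_0)-f^*$.

\subsection{The noise tolerance}\label{s:noise}

For $\alpha=0$, the threshold $\nu$ in~\eqref{nu} is of order $c\gamma^{-2M}$ and does not depend on $L$. Among thresholds independent of $L$, this order is optimal. The reason is that the progress over a block can be set by its shortest step, while the damage from a wrong acceptance is set by its longest step.

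\begin{theorem}[necessity of a small noise tolerance]\label{t:noise}
Suppose that $\theta^2\gamma^{2M}\ge2$ and $\beta\ge4c\theta^{-2}\gamma^{-2M}$. There is an instance of Algorithm~\ref{alg} in $\mathbb{R}^3$ that satisfies Assumptions~\ref{a:f}--\ref{a:drift} with $p=p_0=1$, $\kappa=1/6$, $\alpha=0$, and $L=64\pi c\gamma^{2M}/\theta^2$, and for which $P(T_\epsilon=\infty)\ge1/2$ for all sufficiently small $\epsilon$.
\end{theorem}

\begin{proof}
In~\eqref{hard}, take $Y=2c\gamma^{2M}$, $g=4Y/\theta$, and $h=\theta/(8\pi)$, so that $Lh=g$. Let $\Delta_0=1$. If $\Delta_k>\theta$, the interval $[\Delta_k/2,3\Delta_k/4]$ contains a multiple $w$ of $2\pi h=\theta/4$. For $|y|\le Y$ we have $|y|/g\le\Delta_k/4$, so the step with first coordinates $(y/g,w)$ is feasible. It changes $\tilde f$ by $y$, and its cosine with the negative gradient is
\begin{align*}
\frac{gw-y}{\sqrt2\,g\Delta_k}\ge\frac1{4\sqrt2}>\frac16.
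\end{align*}
We use only steps of this kind.

A cycle starts with $\theta<\Delta_k\le1$ and makes $M$ lifts, after which $\theta\gamma^M<\Delta_k\le\gamma^M$. It next tries a point of value $W_k+c\Delta_k^2$. With probability $p_1=2\theta^{-2}\gamma^{-2M}$, the oracle underestimates this value by $2c\Delta_k^2$ and the point is accepted. Otherwise the value is exact and the point is rejected. The cycle then makes stalls as long as $\Delta_k>1$. All other estimates are exact.

Throughout, $\Delta_k>\theta$ and the gap is at most $Y/2$, so every step has $|y|\le Y$. We also have $\varepsilon_k\in\{0,2c\Delta_k^2\}$, and $p_1\le\beta/(2c)\le\beta\Delta_k^2/b$ for $0<b\le2c\Delta_k^2$. Hence Assumption~\ref{a:noise} holds.

The first lift of a cycle ends at most $c$ below the initial value of $W_k$, and this point is still stored after the $M$th lift. A wrong acceptance then raises $W_k$ by at least $c\theta^2\gamma^{2M}$. So the change of $W_k$ over cycle $i$ is at least
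\begin{align*}
-c+c\theta^2\gamma^{2M}\xi_i,
\end{align*}
where the $\xi_i$ are independent Bernoulli variables with mean $p_1$. These increments have mean $c>0$, so their partial sums are almost surely bounded below. Within a cycle, $W_k$ never falls more than $c$ below its initial value. For sufficiently large $f_0$, we therefore have $W_k\ge Y$ for all $k$ with probability at least $1/2$.

Follow the run on $f$ until $W_k<Y$. Before that time, all iterates and trial points have positive values, and the gradient norm is $\sqrt2\,g$.
\end{proof}

This example also answers the question in~\cite{DTV} about better coefficients in~\eqref{merit}. Run it with exact values. Each cycle lowers $W_k$ by at most $c$ and contains a stepsize of at least $\theta\gamma^M$. Suppose that some nonnegative coefficients $c_i$ and $\eta$, independent of $f$, gave $\Phi_k-\Phi_{k+1}\ge\nu'\Delta_k^2$ on every exact run. Summing over $\lfloor(f_0-Y)/c\rfloor$ cycles and letting $f_0\to\infty$ would give $\nu'\le c\theta^{-2}\gamma^{-2M}$. Changing the coefficients therefore cannot remove the exponential factor from that argument.

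\section{Conclusions and future work}

The expected cost of memory in max-$M$ direct search is polynomial. Under probabilistic descent, the best exponent valid for all $\kappa$ is $1+2/\lambda$. One factor $M$ comes from the length of a block, and the factor $M^{2/\lambda}$ comes from the shortest step that a block is likely to contain. The tolerance for large overestimates of the decrease must be exponentially small, but a polynomial number of samples is enough to meet it.

We have not determined the optimal exponent for a fixed $\kappa$, or for uniform directions, where Theorem~\ref{t:unif} gives only an upper bound. The example of Theorem~\ref{t:noise} has a ratio $L/c$ that grows with $M$, so a larger tolerance may be possible when this ratio is bounded. Another open direction is the variant tested numerically in~\cite{DTV}, which reuses old estimates.

\begin{thebibliography}{99}
\bibitem{BCMS} J.~Blanchet, C.~Cartis, M.~Menickelly, and K.~Scheinberg, \emph{Convergence rate analysis of a stochastic trust-region method via supermartingales}, INFORMS J. Optim., 1 (2019), pp.~92--119.
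\bibitem{CST} C.~Cartis, Ph.~R. Sampaio, and Ph.~L. Toint, \emph{Worst-case evaluation complexity of non-monotone gradient-related algorithms for unconstrained optimization}, Optimization, 64 (2015), pp.~1349--1361.
\bibitem{CS} C.~Cartis and K.~Scheinberg, \emph{Global convergence rate analysis of unconstrained optimization methods based on probabilistic models}, Math. Program., 169 (2018), pp.~337--375.
\bibitem{Dai} Y.-H. Dai, \emph{On the nonmonotone line search}, J. Optim. Theory Appl., 112 (2002), pp.~315--330.
\bibitem{DRV} A.~Ding, F.~Rinaldi, and L.~N. Vicente, \emph{Sequential test sampling for stochastic derivative-free optimization}, arXiv:2509.14505, 2025.
\bibitem{DTV} A.~Ding, T.~H. Tran, and L.~N. Vicente, \emph{Non-monotone direct-search methods for deterministic and stochastic derivative-free optimization}, arXiv:2609.11567, 2026.
\bibitem{Dz} K.~J. Dzahini, \emph{Expected complexity analysis of stochastic direct-search}, Comput. Optim. Appl., 81 (2022), pp.~179--200.
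\bibitem{Feller} W.~Feller, \emph{An Introduction to Probability Theory and Its Applications, Vol.~II}, 2nd ed., Wiley, 1971.
\bibitem{GS} G.~N. Grapiglia and E.~W. Sachs, \emph{A generalized worst-case complexity analysis for non-monotone line searches}, Numer. Algorithms, 87 (2021), pp.~779--796.
\bibitem{GRVZ} S.~Gratton, C.~W. Royer, L.~N. Vicente, and Z.~Zhang, \emph{Direct search based on probabilistic descent}, SIAM J. Optim., 25 (2015), pp.~1515--1541.
\bibitem{GLL} L.~Grippo, F.~Lampariello, and S.~Lucidi, \emph{A nonmonotone line search technique for Newton's method}, SIAM J. Numer. Anal., 23 (1986), pp.~707--716.
\bibitem{HZ} C.~Huang and Z.~Zhang, \emph{Non-convergence analysis of probabilistic direct search}, arXiv:2606.01320, 2026.
\bibitem{JSX} B.~Jin, K.~Scheinberg, and M.~Xie, \emph{Sample complexity analysis for adaptive optimization algorithms with stochastic oracles}, arXiv:2303.06838, 2023.
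\bibitem{LR} F.~Liu and L.~Roberts, \emph{Robust estimators for stochastic model-based derivative-free optimization}, arXiv:2611.31853, 2026.
\bibitem{NY} A.~S. Nemirovsky and D.~B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{RVZ} F.~Rinaldi, L.~N. Vicente, and D.~Zeffiro, \emph{Stochastic trust-region and direct-search methods: A weak tail bound condition and reduced sample sizing}, SIAM J. Optim., 34 (2024), pp.~2067--2092.
\end{thebibliography}

\appendix

\section{Comparison with the earlier noise level}\label{app:beta}

Let $\alpha=0$ and $w=\gamma^{2-2M}$. The noise level in~\cite[Lemma~4.2 and Theorem~4.3]{DTV} is $\beta=c(1-\theta^2)(\gamma^2-1)w/Q$, where
\begin{align*}
Q&=\theta^2(2\gamma^2-\theta^2-1)(1-w)+(\gamma^2-\theta^2)\left(2\gamma^2-2+(1-\theta^2)(1-w)\right)\\
&=(\gamma^2-\theta^2)(2\gamma^2-1-w)+\theta^2(\gamma^2-1)(1-w).
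\end{align*}
Our threshold can be written as $\nu=c(1-\theta^2)(\gamma^2-1)w/((\gamma^2-w)(\gamma^2-\theta^2))$. Therefore
\begin{align*}
\frac\beta\nu\le\frac{\gamma^2-w}{2\gamma^2-1-w}\le\frac{\gamma^2}{2\gamma^2-1}<1,
\end{align*}
which gives the bound on $\nu/(\nu-\beta)$ stated after~\eqref{nu}.

\section{Sampling complexity}\label{app:samples}

Suppose that independent unbiased observations of $f(x)$, with variance at most $\sigma^2>0$, are available at every point. With a margin $\alpha>0$, the price of a small $\beta$ is only logarithmic in $1/\beta$. We use the classical median-of-means estimator~\cite{NY}; see~\cite{LR} for its use in model-based DFO.

\begin{lemma}[a batch size linear in $M$]\label{l:mom}
Fix $p_0\in(0,1)$ and $\alpha=c/2$, and let
\begin{align*}
B=\left\lceil\log_2\left((M+1)\max\left\{\frac c\nu,\frac1{1-p_0}\right\}\right)\right\rceil\le CM,\qquad
N_k=\left\lceil\frac{128\sigma^2}{c^2\Delta_k^4}\right\rceil.
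\end{align*}
If each estimate at iteration $k$ is the median of $2B-1$ independent averages of $N_k$ new observations, then Assumption~\ref{a:noise} holds with $\beta=\nu/2$.
\end{lemma}

\begin{proof}
Condition on $\F_{k+1/2}$ and let $y>0$. By Chebyshev's inequality, one average has absolute error at least $y/2$ with probability at most $4\sigma^2/(N_ky^2)$. The median has such an error only if at least $B$ averages do. This has probability at most $\binom{2B-1}{B}(4\sigma^2/(N_ky^2))^B\le(16\sigma^2/(N_ky^2))^B$. Since $|\varepsilon_k|$ is at most twice the largest of the $M+1$ absolute estimation errors,
\begin{align*}
P(|\varepsilon_k|\ge y\mid\F_{k+1/2})\le(M+1)2^{-B}\left(\frac{\alpha\Delta_k^2}{y}\right)^{2B}.
\end{align*}
For $y=\alpha\Delta_k^2$, the right side is at most $1-p_0$. For $y=\alpha\Delta_k^2+b$, it is at most $(\nu/c)\alpha\Delta_k^2/b=\nu\Delta_k^2/(2b)$.
\end{proof}

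\begin{theorem}[expected number of samples]
Let Assumptions~\ref{a:f}, \ref{a:dir}, and~\ref{a:drift} hold with $\lambda>4$, and use the estimates of Lemma~\ref{l:mom}. The expected number of observations made before iteration $T_\epsilon$ is at most
\begin{align*}
CM^{3+2/\lambda}\left(1+\frac{\sigma^2}{c^2\delta^4}\right)\frac{\Gamma}{c\delta^2}.
\end{align*}
\end{theorem}

\begin{proof}
Iteration $k$ uses at most $CM^2(1+\sigma^2c^{-2}\Delta_k^{-4})$ observations. Since $\lambda>4$, we have $\varphi(4)<1$. On $\{k<T_\epsilon\}$,
\begin{align*}
E[\Delta_{k+1}^{-4}\mid\F_k]\le\varphi(4)\Delta_k^{-4}+(\theta\delta)^{-4}.
\end{align*}
This follows from Lemma~\ref{l:succ} when $\Delta_k\le\delta$, and from $\Delta_{k+1}>\theta\delta$ otherwise. Summing up to $T=\min\{T_\epsilon,N\}\ge1$ gives
\begin{align*}
(1-\varphi(4))\,E\Big[\sum_{k<T}\Delta_k^{-4}\Big]\le\Delta_0^{-4}+(\theta\delta)^{-4}E[T]\le2(\theta\delta)^{-4}E[T].
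\end{align*}
Let $N\to\infty$ and apply Theorem~\ref{t:upper}.
\end{proof}

\end{document}
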